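\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Nrm}{\mathrm{N}}
\newcommand{\Irm}{\mathrm{I}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Lpop}{\mathscr{L}_{\mathrm{ESM}}}
\newcommand{\Lemp}{\widehat{\mathscr{L}}_{\mathrm{ESM}}}
\newcommand{\elbo}[1]{\varpi_{\mathrm{ELBO}}^{#1}}

\title{A Variance Bound Rules Out Benign Overfitting\\ in Diffusion Models}
\author{Claude}
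\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model cannot have small empirical and population score matching
losses together unless its training set is exponentially large in the intrinsic
dimension of the data. This theorem is due to Farghly, Dupuis, Durmus and
\c{S}im\c{s}ekli. We give a simpler proof, based on the variance of the square
root of the noised empirical density. This variance is bounded from below using
only $\sqrt{a+b}\le\sqrt a+\sqrt b$ and one Gaussian integral. The argument needs
no test set, concentration of measure, log-Sobolev inequality or transport
inequality. It recovers the whole theorem with the original loss thresholds,
holds in every ambient dimension $d$, and removes the factor $8\sqrt d$ from the
conclusion.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In regression, a predictor can interpolate its training data and still
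generalize \citep{bartlett}. Diffusion models are also trained by least squares,
yet they behave differently. \citet[Theorem~3.1]{farghly} proved that, for any
architecture, small train and test losses down to a small noise level
$\sigma_\delta$ require
\[
  n\ge(8\sqrt d\,\sigma_\delta)^{-d'/2}
\]
samples, where $d$ is the ambient dimension and $d'$ is the lower R\'enyi
dimension of the data.

Their proof starts from the observation that small losses force the generated
distribution $q$ to be close both to the noised empirical density $\hat p_\delta$
and to the noised population density $p_\delta$. Most of the work then goes into
showing that these two densities are far apart. They pass to total variation and
build a separating event from balls around the training points. Its empirical
mass is controlled by Gaussian concentration, and its population mass by a second
family of balls and a union bound. The radii are then tuned, which produces the
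factor $8\sqrt d$ and the restriction to large $d$.

We keep the starting observation and show that the construction can be dropped.
When $n$ is small, $\hat p_\delta$ fluctuates too much to be close to \emph{any}
fixed density, and taking square roots makes this a short computation. With
$K_\delta$ the expected Gaussian kernel between two independent data points, the
proof is the chain
\[
  1-nK_\delta
  \;\le\;\int\operatorname{Var}\sqrt{\hat p_\delta}
  \;\le\;\E\int\big(\sqrt{\hat p_\delta}-\sqrt{p_\delta}\big)^2
  \;\le\;2\,\E\big[\KL{\hat p_\delta}{q}+\KL{p_\delta}{q}\big]
  \;\le\;\frac14 .
\]
Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:warmup}, we isolate the variance bound that replaces
  the geometric part of the original proof. It has no parameter to tune and makes
  no assumption on the data.
\item In Section~\ref{sec:main}, we deduce the full theorem of \citet{farghly},
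  under each of its three notions of generalization, from the bound
  $n\ge3/(4K_\delta)$. This bound holds at every noise level.
\end{itemize}

\textbf{Notations.} For two probability measures with densities $f,g$ relative to
a common measure, we write $\KL fg=\int f\log(f/g)$ and denote by
$\Hel(f,g)=\|\sqrt f-\sqrt g\|_{\mathrm L^2}$ the Hellinger distance. Since
$-\log u\ge1-u$,
\begin{equation}
\label{eq:hel-kl}
  \KL fg=-2\int f\log\sqrt{g/f}\;\ge\;2-2\int\sqrt{fg}=\Hel^2(f,g).
\end{equation}

\section{Background}
\label{sec:background}

We work in the setting of \citet{farghly}. The data distribution $\nu$ on $\R^d$
has a finite second moment, the training set is
$S=(Z_1,\dots,Z_n)\sim\nu^{\otimes n}$ with $n\ge1$, and $Z,Z'$ are two
independent draws from $\nu$.

\textbf{Noising process.} Fix $\kappa\ge0$ and $T>0$. Started from $z$, the
process $\der X_t=-\kappa X_t\,\der t+\sqrt2\,\der B_t$ has at time $t$ the
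density $p_{t|0}(\cdot|z)$ of $\Nrm(\alpha_tz,\sigma_t^2\Irm_d)$. Here
$\alpha_t=e^{-\kappa t}$ and $\sigma_t^2=(1-\alpha_t^2)/\kappa$, or
$\sigma_t^2=2t$ if $\kappa=0$. The noised population and empirical densities are
\[
  p_t(x)=\E\,p_{t|0}(x|Z),\qquad
  \hat p_t(x)=\frac1n\sum_{i=1}^np_{t|0}(x|Z_i).
\]
A measurable score function $s:[0,T]\times\R^d\to\R^d$ defines the sampler
\begin{equation}
\label{eq:sampler}
  \der\widehat Y_t=\big(\kappa\widehat Y_t+2s(T-t,\widehat Y_t)\big)\der t
  +\sqrt2\,\der B_t,\qquad\widehat Y_0\sim q_0,
\end{equation}
where $q_0=\Nrm(0,\kappa^{-1}\Irm_d)$, or $q_0=\Nrm(0,2T\Irm_d)$ if $\kappa=0$. We
write $q_t$ for the law of $\widehat Y_t$. This notation presupposes that the
sampler is well defined. We take that to mean that \eqref{eq:sampler} has a weak
solution with $\int\|s(T-t,\widehat Y_t)\|^2\der t<\infty$ almost surely on the
time interval considered. Remark~\ref{rk:measurable} removes this convention from
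the statements that involve only losses.

\textbf{Score matching.} Given a measure $\varpi$ on $(0,T]$, the population
explicit score matching loss is
\[
  \Lpop(s,\varpi)=\iint\|s(t,x)-\nabla\log p_t(x)\|^2\,p_t(x)\,\der x\,
  \varpi(\der t).
\]
The empirical loss $\Lemp(s,\varpi)$ has $\hat p_t$ in place of $p_t$. Let
$\elbo\delta$ be Lebesgue measure on $[\delta,T]$. The standard evidence lower
bound (ELBO) inequality \citep{song,chen}, applied to $\nu$ and to the empirical
measure, states that for $0<\delta\le T$,
\begin{equation}
\label{eq:elbo}
\begin{aligned}
  \KL{p_\delta}{q_{T-\delta}}&\le\Lpop(s,\elbo\delta)+\KL{p_T}{q_0},\\
  \KL{\hat p_\delta}{q_{T-\delta}}&\le\Lemp(s,\elbo\delta)+\KL{\hat p_T}{q_0}.
\end{aligned}
\end{equation}
This is the only fact about diffusion processes that we use, and \citet{farghly}
also take it as known. Its usual derivation is recalled in
Appendix~\ref{app:elbo}.

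\section{Limits of overfitting from a variance bound}
\label{sec:results}

\subsection{Warm-up: A Hellinger lower bound}
\label{sec:warmup}

The geometry of the data enters through the quantity
\[
  K_t:=\E\exp\Big(-\frac{\alpha_t^2\|Z-Z'\|^2}{8\sigma_t^2}\Big),\qquad t>0,
\]
a smoothed probability that two data points collide at noise level $\sigma_t$.
The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:variance}
For every $t>0$ and every non-random probability density $g$ on $\R^d$,
\[
  \E\,\Hel^2(\hat p_t,g)\;\ge\;\int\operatorname{Var}\sqrt{\hat p_t(x)}\,\der x
  \;\ge\;1-nK_t .
\]
\end{lemma}

Thus $\hat p_t$ cannot settle near a fixed density until $n$ is of order at least
$1/K_t$. We will take $g=p_t$, and will need no estimate on $p_t$ itself.

\subsection{The sample size lower bound}
\label{sec:main}

We can now state the theorem. The score $\hat s$ may depend measurably on $S$ and
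on the randomness of training, and $\E$ averages over both. The lower R\'enyi
dimension $d'$ of $\nu$ is defined in Appendix~\ref{app:dimension}.

\begin{theorem}
\label{thm:main}
Let $d\ge1$ and $\kappa\ge0$, and let $\nu$ have a finite second moment. There are
$T_0,\delta_0>0$, depending only on $\nu$ and $\kappa$, such that the following
holds. Let $T\ge T_0$ and $0<\epsilon\le T$, and let $\varpi$ have a
non-decreasing density $w:[\epsilon,T]\to\R_+$. Let $0\le\varepsilon\le w(T)/32$,
with $w>0$ if $\varepsilon=0$, and set
$\delta:=\inf\{t\in[\epsilon,T]:w(t)\ge32\varepsilon\}$. Assume that
\[
  \E\,\Lemp(\hat s,\varpi)\le\varepsilon
\]
and that at least one of the following holds:
\[
  \text{\rm(a)}\ \ \E\,\Lpop(\hat s,\varpi)\le\varepsilon,\qquad
  \text{\rm(b)}\ \ \E\,\Lpop(\hat s,\elbo\epsilon)\le\tfrac1{32},\qquad
  \text{\rm(c)}\ \ \E\,\KL{p_\delta}{q_{T-\delta}}\le\tfrac1{32}.
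\]
Then $n\ge3/(4K_\delta)$. If moreover $\delta\le\delta_0$, then
\[
  n\;\ge\;\sigma_\delta^{-d'/2}\;\ge\;(8\sqrt d\,\sigma_\delta)^{-d'/2}.
\]
\end{theorem}

This contains Theorem~3.1 of \citet{farghly}, which concerns positive weights and
large $d$. Their condition (c) is written without the expectation, and so implies
ours.

\begin{remark}
The first conclusion does not require small noise. If $\nu$ is the standard
Gaussian on a $k$-dimensional subspace of $\R^d$, a Gaussian integral evaluates
$K_\delta$ and gives
\[
  n\ge\frac34\Big(1+\frac{\alpha_\delta^2}{2\sigma_\delta^2}\Big)^{k/2}.
\]
This is exponential in $k$ for every fixed $\delta$, whereas
$(8\sqrt d\,\sigma_\delta)^{-k/2}$ exceeds $1$ only when
$\sigma_\delta<1/(8\sqrt d)$.
\end{remark}

The proof is given in Appendix~\ref{app:theorem}. By \eqref{eq:hel-kl} and
\eqref{eq:elbo}, the hypotheses imply $\E\,\Hel^2(\hat p_\delta,p_\delta)\le1/4$,
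and Lemma~\ref{lem:variance} turns this into $nK_\delta\ge3/4$. The definition of
$d'$ then bounds $K_\delta$.

\section{Related works \& Conclusion}
\label{sec:related}

\textbf{The original proof.} The closest work is \citet{farghly}, whose proof is
the only earlier one we know. We take from it the reduction to the ELBO weighting
and the idea of comparing both noised densities with the sampler through
\eqref{eq:elbo}. Lemma~\ref{lem:variance} replaces its Gaussian concentration
lemma and its total variation argument. For the initialization error
$\KL{p_T}{q_0}$, that proof combines a log-Sobolev inequality with an
entropy--transport estimate of \citet{otto}, a step that requires $\kappa>0$. We
use convexity of the KL divergence, which also covers $\kappa=0$. Both proofs
allow any exponent below $d'$ in place of $d'/2$.

\textbf{Random coding and soft covering.} Subadditivity of fractional powers is a
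classical device in coding theory, and $-\log K_t$ is the exponent $E_0(1)$ of
\citet{gallager} for the Gaussian channel with input law $\nu$. In this language,
Lemma~\ref{lem:variance} is a converse for soft covering, or channel resolvability
\citep{han}. Much more general converses are known in total variation and R\'enyi
divergences \citep{cheng,liliyu,liqiu}, and we claim no novelty for the lemma as
an information-theoretic inequality. Our point is that this elementary case
suffices for the theorem. Gaussian-kernel averages such as $K_t$ are also used to
estimate correlation dimensions \citep{diks}.

\textbf{Memorization in diffusion models.} \citet{biroli} and \citet{hunt} locate
memorization transitions for the empirical score and for Bayesian variants of it.
\citet{urfin} study the mechanism of harmful overfitting in random feature models
and U-Nets. \citet{shen} combine Girsanov's theorem with the Hellinger triangle
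inequality, as we do, but in order to obtain upper bounds.

\paragraph{Conclusion.} The impossibility of benign overfitting in diffusion
models reduces to the fact that a mean squared error is at least a variance. A
model with small empirical loss follows $\sqrt{\hat p_\delta}$, and while
$nK_\delta$ is small this function varies too much with the training set to
approximate a fixed target.

\appendix

\section{Additional Technical Background}

This appendix collects standard material. The new argument is entirely in
Appendix~\ref{app:proofs}.

\subsection{Intrinsic dimension}
\label{app:dimension}

\begin{definition}[Lower R\'enyi dimension]
\label{def:dimension}
With $C(r):=\int\nu(B(z,r))\,\nu(\der z)=\PP(\|Z-Z'\|\le r)$, set
\[
  d':=\liminf_{r\to0^+}\frac{\log C(r)}{\log r}.
\]
\end{definition}

One always has $0\le d'\le d$. Indeed, cut a cube of mass at least $1/2$ into
$N=O(r^{-d})$ cells $Q_j$ of diameter at most $r$. By Cauchy--Schwarz,
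$C(r)\ge\sum_j\nu(Q_j)^2\ge1/(4N)$.

\subsection{The ELBO inequality}
\label{app:elbo}

Published versions of \eqref{eq:elbo} carry various regularity conditions. We
recall the usual localization argument \citep[see][]{chen,lacker} to confirm that
the convention of Section~\ref{sec:background} is enough. The second line of
\eqref{eq:elbo} is the first line for the empirical measure of a fixed sample, so
we treat the first. We may assume that its right-hand side $R$ is finite.

Put $U=T-\delta$. By the time-reversal theorem \citep{haussmann}, when
$X_0\sim\nu$ the process $(X_{T-t})_{t\le U}$ is a weak solution of
\begin{equation}
\label{eq:reverse}
  \der Y_t=\big(\kappa Y_t+2\nabla\log p_{T-t}(Y_t)\big)\der t+\sqrt2\,\der B_t,
  \qquad Y_0\sim p_T .
\end{equation}
The drift is smooth, so the solution is pathwise unique and hence strong.

Let $(\widehat Y,B)$ solve \eqref{eq:sampler} under a probability $\QQ$. Set
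$v_t=\nabla\log p_{T-t}(\widehat Y_t)-s(T-t,\widehat Y_t)$ and
$\tau_k=U\wedge\inf\{t:\int_0^t\|v_u\|^2\der u\ge k\}$. By Novikov's criterion,
\[
  \frac{\der\PP_k}{\der\QQ}=\frac{p_T}{q_0}(\widehat Y_0)\,
  \exp\Big(\sqrt2\int_0^{\tau_k}v_t\cdot\der B_t
  -\int_0^{\tau_k}\|v_t\|^2\der t\Big)
\]
defines a probability. Under $\PP_k$ we have $\widehat Y_0\sim p_T$, and
$\widetilde B_t=B_t-\sqrt2\int_0^{t\wedge\tau_k}v_u\,\der u$ is a Brownian motion
by Girsanov's theorem. Up to time $\tau_k$, the process $\widehat Y$ therefore
coincides with the solution $Y$ of \eqref{eq:reverse} driven by $\widetilde B$ and
started at $\widehat Y_0$. Since $Y_t\sim p_{T-t}$,
\[
  \KL{\PP_k}{\QQ}=\KL{p_T}{q_0}+\E_{\PP_k}\int_0^{\tau_k}\|v_t\|^2\der t\le R .
\]
The last integral equals $k$ on $\{\tau_k<U\}$, so $\PP_k(\tau_k<U)\le R/k$. Hence
the law of $\widehat Y_U$ under $\PP_k$ tends to $p_\delta$ in total variation.
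Data processing and lower semicontinuity of the KL divergence give
$\KL{p_\delta}{q_U}\le R$.

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:variance}}
\label{app:lemma}

\begin{proof}
The first inequality is $\E(V-c)^2\ge\operatorname{Var}V$, applied to
$V=\sqrt{\hat p_t(x)}$ and $c=\sqrt{g(x)}$ and integrated in $x$.

For the second, write $\phi_z=p_{t|0}(\cdot|z)$. Subadditivity of the square root
gives $\sqrt{\hat p_t}\le n^{-1/2}\sum_i\sqrt{\phi_{Z_i}}$. Hence, pointwise on
$\R^d$,
\[
  \operatorname{Var}\sqrt{\hat p_t}
  =p_t-\big(\E\sqrt{\hat p_t}\big)^2
  \ge p_t-n\big(\E\sqrt{\phi_Z}\big)^2
  =p_t-n\,\E\sqrt{\phi_Z\phi_{Z'}} .
\]
Completing the square gives
$\sqrt{\phi_z\phi_{z'}}=e^{-\alpha_t^2\|z-z'\|^2/(8\sigma_t^2)}\,\phi_{(z+z')/2}$,
so the right-hand side integrates to $1-nK_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

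\begin{proof}
\textbf{Step 1: choice of $T_0$.} By convexity of the KL divergence, both
$\KL{p_T}{q_0}$ and $\E\,\KL{\hat p_T}{q_0}$ are at most
\[
  \E\,\KL{p_{T|0}(\cdot|Z)}{q_0}=
  \begin{cases}
    \frac\kappa2\alpha_T^2\,\E\|Z\|^2
      -\frac d2\big(\alpha_T^2+\log(1-\alpha_T^2)\big),&\kappa>0,\\[3pt]
    \E\|Z\|^2/(4T),&\kappa=0.
  \end{cases}
\]
This tends to $0$ as $T\to\infty$. Choose $T_0$ so that it is at most $1/32$ for
all $T\ge T_0$.

\medskip
\textbf{Step 2: the bound $nK_\delta\ge3/4$.} Since $w\ge32\varepsilon$ on
$(\delta,T]$, the hypothesis on the empirical loss gives
$\E\,\Lemp(\hat s,\elbo\delta)\le1/32$. (If $\varepsilon=0$, this loss vanishes
because $w>0$.) In the same way, (a) gives $\E\,\Lpop(\hat s,\elbo\delta)\le1/32$,
and so does (b) because $\delta\ge\epsilon$. Write $q=q_{T-\delta}$. By
\eqref{eq:elbo} and Step~1,
\[
  \E\,\KL{\hat p_\delta}{q}\le\tfrac1{16},\qquad
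  \E\,\KL{p_\delta}{q}\le\tfrac1{16},
\]
where in case (c) the second bound holds by assumption. Lemma~\ref{lem:variance},
the triangle inequality and \eqref{eq:hel-kl} now give
\[
  1-nK_\delta\le\E\,\Hel^2(\hat p_\delta,p_\delta)
  \le2\,\E\,\Hel^2(\hat p_\delta,q)+2\,\E\,\Hel^2(p_\delta,q)\le\tfrac14 .
\]

\textbf{Step 3: choice of $\delta_0$.} If $d'=0$, the remaining claim is $n\ge1$.
Otherwise fix $\gamma\in(d'/2,d')$. By Definition~\ref{def:dimension},
$C(r)\le r^\gamma$ for small $r$. As $C\le1$, there is $A=A(\nu,\gamma)$ with
$C(r)\le Ar^\gamma$ for all $r>0$. With $h=\sqrt8\,\sigma_\delta/\alpha_\delta$,
\[
  K_\delta=\E\int_{\|Z-Z'\|^2/h^2}^\infty e^{-u}\,\der u
  =\int_0^\infty C(h\sqrt u)\,e^{-u}\,\der u
  \le A\,\Gamma(1+\gamma/2)\,h^\gamma .
\]
As $\delta\to0$ we have $\alpha_\delta\to1$ and $\sigma_\delta\to0$, so
$K_\delta=O(\sigma_\delta^\gamma)=o(\sigma_\delta^{d'/2})$. Choose
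$\delta_0=\delta_0(\nu,\kappa)$ such that
$K_\delta\le\frac34\sigma_\delta^{d'/2}$ for all $\delta\le\delta_0$. Step~2 then
yields $n\ge\sigma_\delta^{-d'/2}\ge(8\sqrt d\,\sigma_\delta)^{-d'/2}$.
\end{proof}

\begin{remark}[Scores without a sampler]
\label{rk:measurable}
Cases (a) and (b) hold for every measurable $\hat s$, even if \eqref{eq:sampler}
has no solution. Fix $S$. For smooth compactly supported $s$ the sampler is well
defined, and \eqref{eq:hel-kl} and \eqref{eq:elbo} give
\[
  \tfrac12\Hel^2(\hat p_\delta,p_\delta)\le
  \Lemp(s,\elbo\delta)+\Lpop(s,\elbo\delta)+\KL{\hat p_T}{q_0}+\KL{p_T}{q_0}.
\]
By convexity, $p_t$ and $\hat p_t$ have Fisher information at most
$d/\sigma_t^2$. Any $s$ with finite losses therefore lies in
$\mathrm L^2\big([\delta,T]\times\R^d,(p_t+\hat p_t)\,\der t\,\der x\big)$. Both
losses are continuous on this space, and smooth compactly supported fields are
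dense in it. The inequality thus extends to $s=\hat s$. Taking expectations gives
$\E\,\Hel^2(\hat p_\delta,p_\delta)\le1/4$, which is all that Step~2 needs.
\end{remark}

\end{document}
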